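# The Independence Thesis: A Short Proof by Switching Methods

Claude

*Autonomous unpublished manuscript*

> Mayo-Wilson, Zollman, and Danks showed, for learners who face a common bandit problem on a network, that a method that succeeds in isolation can fail in a group and that a group can succeed although each of its methods fails in isolation. I derive both results from one elementary lemma, using methods that decide after the first stage whether to learn at all. In their model (finitely many learners and actions, nonnegative outcomes), the proof requires only that some action be suboptimal in some state of the world. That condition is weaker than the original hypotheses and is also necessary.

What is good for a lone inquirer need not be good for a community of inquirers, and the reverse is also true. Arguments to this effect have been drawn from the division of cognitive labor (Kitcher 1993) and from the benefits of temporary disagreement (Zollman 2010), although their application to actual groups is disputed (Rich and Liu 2024). Mayo-Wilson, Zollman, and Danks (2011; henceforth MZD) named the twofold claim the *Independence Thesis* and proved a precise version of it. Their main result, the conjunction of their theorems 1 and 2, is that convergence to optimal action in isolation is neither sufficient nor necessary for convergence in a group.

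MZD prove the two halves by different arguments. One bounds an infinite product to show that two learners can be trapped by misleading early evidence. The other follows the spread of an optimal action along the paths of a network, in the tradition of Bala and Goyal (1998). Together, these arguments use four lemmas whose proofs are left to a companion report. A third theorem, about groups exposed to outsiders, also needs an adaptation of Beggs's (2005) convergence theorem for reinforcement learning.¹

In this article, I (i) recall the model, (ii) describe a single construction that yields all of MZD's separations, and (iii) prove their five theorems in full. The argument differs from theirs in three ways.

First, no group dynamics have to be analyzed. After one stage, each learner either adopts a method that succeeds whatever her neighbors do or repeats a fixed action forever. Each separation is proved by checking which of these happens.

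Second, the only outside result used is the strong law of large numbers. It enters through one lemma, which is proved in the appendix.

Finally, MZD's three hypotheses on the learning problem are replaced by one weaker hypothesis, which cannot be weakened further.

The ingredients are not new. Combining ever rarer experiments with the strong law goes back to Robbins (1952), and the randomized version is the familiar decreasing epsilon greedy method (Sutton and Barto 1998; Auer, Cesa-Bianchi, and Fischer 2002). Methods that depend on the number of one's neighbors, and outsiders who repeat a single action, both appear in MZD's proofs. What I add is the observation that an all-or-nothing switch makes the rest of their analysis unnecessary for the theorems.

## 1. A Model of Inquiry in Networks

The model is MZD's. A *learning problem* consists of a set $\Omega$ of states, a finite set $A$ of $K$ actions, a countable set of nonnegative real outcomes, and a distribution $p(\cdot\mid a,\omega)$ over outcomes for each action $a$ and state $\omega$. The *value* of $a$ in $\omega$ is the mean of that distribution. An action is *optimal* in $\omega$ if no action has greater value there.

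Learners occupy the vertices of a finite, connected, undirected graph. A learner's *neighborhood* consists of herself and the adjacent learners. At each stage $n=1,2,\ldots$, every learner performs an action and receives a fresh, independent draw from its distribution. Her *history* records, stage by stage, the action and outcome of each member of her neighborhood. A *method* maps histories to distributions over actions, and learners randomize independently. A *strategic network* is a graph with one method assigned to each learner.

A learner's *estimate* of an action is the average of its outcomes in her history, or zero if there are none. An action with the highest estimate is a *leader*.

In MZD's terminology, a problem *poses the problem of induction* if each finite history is possible in two states that have no optimal action in common. It is *difficult* if, in addition, every action in every state yields zero with probability strictly between zero and one. Call a problem *nontrivial* if some action is suboptimal in some state. Every problem that poses the problem of induction is nontrivial: given two states with no optimal action in common, an action optimal in the first is suboptimal in the second. In particular, every difficult problem is nontrivial.

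## 2. Individual versus Group Convergence

Say that a learner in a strategic network *converges* if, in every state, the probability that she performs an optimal action at stage $n$ tends to one. MZD's four criteria are as follows.

- A method is **IC** (convergent in isolation) if its user converges in the network with one learner.
- A method is **UC** (universally convergent) if its users converge in every strategic network.
- A collection $M$ of methods is **GIC** (convergent in an isolated group) if every learner converges whenever the set of methods in use is exactly $M$.
- A collection $M$ is **GUC** (group universally convergent) if all users of methods in $M$ converge whenever each member of $M$ is used and those users induce a connected subgraph.

By definition, UC implies IC, and GUC implies GIC. The Independence Thesis consists of the next two theorems. I keep MZD's numbering throughout.

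**Theorem 1.** Every nontrivial learning problem admits an IC method $m$ for which $\{m\}$ is not GIC.

**Theorem 2.** Every nontrivial learning problem admits a GUC, and hence GIC, collection of two methods, neither of which is IC.

Two is the least possible size of a nonempty collection here, since a method $m$ must be IC if $\{m\}$ is GIC.

Both theorems use one reliable method and one unreliable action. The reliable method is an epsilon greedy method $u$:

> At stage $n$, draw uniformly from $n+K$ tickets, of which $n$ are blank and the rest name the $K$ actions, one each. If the ticket names an action, perform it. Otherwise, perform a uniformly chosen leader.

The lemma in the appendix shows that anyone who follows $u$ from stage 2 onward converges, whatever the others do. For the unreliable action, use nontriviality to fix a state $\omega_0$ and an action $b$ that is suboptimal in $\omega_0$. Also fix an action $c\neq b$, for instance one that is optimal in $\omega_0$.

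Given an action $x$ and a test $T$ on the first stage of a history, define the *switching method* $s(x,T)$:

> At stage 1, perform $x$. At every later stage, follow $u$ if the first stage of your history passes $T$, and otherwise perform $b$.

This is a function of the history alone, so it is a method. Three tests suffice.

| Test | The first stage of the history passes if it contains |
|---|---|
| *alone* | exactly one learner's action and outcome |
| *company* | more than one learner's action and outcome |
| *agreement* | no action other than $b$ |

The first test gives a scientist who learns only in solitude, which proves theorem 1. The second gives scientists who learn only when they have colleagues, which proves theorem 2. The third gives a scientist who gives up on meeting a dissenter, which proves the first of MZD's remaining results.

**Theorem 3.** Every nontrivial learning problem admits a method $m$ that is IC but not UC and for which $\{m\}$ is GIC but not GUC.

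**Theorem 4.** Whatever the learning problem, a collection is GUC if each of its members is UC.

**Theorem 5.** Every nontrivial learning problem admits a nonempty GUC collection with no UC member.

MZD assume difficulty in theorem 1 and the problem of induction in theorems 2, 3, and 5. In theorem 3, they also assume positive upper and lower bounds on outcomes. Their statements are therefore special cases of those above. Nontriviality cannot be dropped: without it, every action is optimal in every state, so every learner converges.

Switching methods are artificial, and MZD were also interested in methods that a scientist might really use. They illustrate theorems 1 and 2 with the following.²

- The method $e$ *experiments* at stage $n$ with probability $n^{-k}$, where $k$ is the size of its user's neighborhood. An experiment is a uniformly chosen action. Otherwise, $e$ performs a uniformly chosen leader.
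- The *preferred action* method $m_a$ performs $a$ whenever $a$ is a leader. At any other stage $n$, it performs $a$ with probability $1/n$ and a uniformly chosen leader with the remaining probability.

The five theorems do not depend on these examples. Since the examples have an interest of their own, the appendix ends with a short verification of them.

**Proposition.** (a) In a difficult problem, $e$ is IC and $\{e\}$ is not GIC. (b) In a problem that poses the problem of induction, $\{m_a:a\in A\}$ is GUC and has no IC member.

I do not reprove MZD's further claim that reinforcement learners illustrate theorem 3. That claim is not part of the theorem's statement.

## 3. Conclusion

In MZD's model, the independence of individual and group convergence holds in exactly the nontrivial learning problems. It follows from two facts: some method succeeds in every network, and a learner can tell whether she is alone. The logical independence is thus easy to obtain. Its significance for science depends on whether plausible methods exhibit it, which is the question that MZD's examples address.

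## Appendix

### Proofs of Theorems

Consider the user of a switching method in any strategic network. If she is certain to pass her test, she converges, by part (b) of the lemma in the next section. If she is certain to fail it, she performs $b$ from stage 2 onward. She then does not converge, since $b$ is suboptimal in $\omega_0$.

**Theorem 1.** Every nontrivial learning problem admits an IC method $m$ for which $\{m\}$ is not GIC.

*Proof.* Let $m=s(b,\textit{alone})$. An isolated user passes the test, so $m$ is IC. In the network of two adjacent users, both fail, so $\{m\}$ is not GIC. QED

**Theorem 2.** Every nontrivial learning problem admits a GUC, and hence GIC, collection of two methods, neither of which is IC.

*Proof.* Let $M=\{s(b,\textit{company}),\,s(c,\textit{company})\}$. The two methods are distinct because their first actions differ. An isolated user of either fails the test, so neither is IC. If both methods are used and their users induce a connected subgraph, that subgraph has at least two vertices. Each user is then adjacent to another learner and passes the test. So $M$ is GUC. QED

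**Theorem 3.** Every nontrivial learning problem admits a method $m$ that is IC but not UC and for which $\{m\}$ is GIC but not GUC.

*Proof.* Let $m=s(b,\textit{agreement})$. If everyone uses $m$, everyone passes the test, so $m$ is IC and $\{m\}$ is GIC. In the network consisting of one user of $m$ and an adjacent learner who always performs $c$, the user of $m$ fails. So $m$ is not UC and $\{m\}$ is not GUC. QED

**Theorem 4.** Whatever the learning problem, a collection is GUC if each of its members is UC.

*Proof.* As MZD observe, this is immediate: the networks mentioned in the definition of GUC are among those covered by the definition of UC. QED

**Theorem 5.** Every nontrivial learning problem admits a nonempty GUC collection with no UC member.

*Proof.* Take the collection in theorem 2, and recall that UC implies IC. QED

### Lemma

I use the strong law of large numbers in the following form. The running averages of independent, identically distributed, nonnegative random variables converge almost surely to their mean, whether finite or infinite (Durrett 2019, sec. 2.4).

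**Lemma.** Fix a learning problem, a state $\omega$, a strategic network, and a learner $g$.

(a) Almost surely, for every action that $g$ observes infinitely often, her estimate tends to its value.

(b) If $g$ follows $u$ from stage 2 onward, the probability that she performs an optimal action at stage $n$ tends to one.

*Proof.* (a) For each action $a$, draw in advance an infinite list of independent outcomes from $p(\cdot\mid a,\omega)$, independently of all other randomness. Whenever a member of $g$'s neighborhood performs $a$, give her the next unused entry, serving the learners in a fixed order within each stage. No choice depends on unused entries, so the process has the prescribed distribution.³ Once $g$ has observed $a$ exactly $j\ge1$ times, her estimate is the average of the first $j$ entries in its list. Apply the strong law to each of the $K$ lists.

(b) For $2\le N\le L$, the probability that $g$ does not draw the ticket naming $a$ at any of the stages $N,\ldots,L$ is

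$$\prod_{n=N}^{L}\frac{n+K-1}{n+K}=\frac{N+K-1}{L+K},$$

which tends to zero as $L\to\infty$. So, almost surely, she performs every action infinitely often, and by (a) all her estimates tend to the corresponding values. Since $A$ is finite, there is almost surely a finite stage $\tau$ after which all her leaders are optimal. After $\tau$, she can act suboptimally only by drawing a nonblank ticket. Hence

$$\Pr(g\text{ acts suboptimally at stage }n)\le \Pr(\tau\ge n)+\frac{K}{n+K}\longrightarrow0.$$

QED

This completes the proofs of theorems 1–5.

### The Original Examples

**Proposition.** (a) In a difficult problem, $e$ is IC and $\{e\}$ is not GIC. (b) In a problem that poses the problem of induction, $\{m_a:a\in A\}$ is GUC and has no IC member.

*Proof of (a).* An isolated user of $e$ experiments with any given action with probability $1/(Kn)$, independently across stages. Since $\prod_{n\ge N}(1-1/(Kn))=0$ for every $N$, she almost surely performs every action infinitely often. The rest of the proof of part (b) of the lemma applies, with $1/n$ in place of $K/(n+K)$. So $e$ is IC.

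Now take the network of two adjacent users in state $\omega_0$. By difficulty, there is positive probability that both perform $b$ at stage 1 and receive positive outcomes. Independently, neither ever experiments again with probability $\prod_{n\ge2}(1-n^{-2})^2=1/4$. When both events occur, $b$ is forever the only action with a positive estimate, and both learners always perform it. So $\{e\}$ is not GIC.

*Proof of (b).* An isolated user of $m_a$ always performs $a$, because its estimate is nonnegative and all other estimates remain zero. There are two states with no optimal action in common, so $a$ is suboptimal in one of them. Thus $m_a$ is not IC.

To prove that the collection is GUC, describe stage $n$ of $m_a$ in two steps. The learner first *nominates* a leader, namely $a$ if possible and otherwise a uniformly chosen one. She then performs her nominee, unless an independent coin, with probability $1/n$, tells her to perform $a$.

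Fix a state and a network as in the definition of GUC. Almost surely, each user of a preferred action method satisfies the conclusion of part (a) of the lemma and has two further properties.

1. She performs her preferred action infinitely often. This holds because $\prod_{n\ge N}(1-1/n)=0$ for every $N$.
2. She performs infinitely often every action $x$ that she nominates infinitely often. Indeed, for $N\ge2$, the probability that she nominates $x$ at least $j$ times from stage $N$ onward, with the coin intervening on each of the first $j$ occasions, is at most $2^{-j}$. Let $j\to\infty$, and take the union over $N$ and $x$.

Fix a run with these properties. Call a user *informed* if she observes some optimal action $a^*$ infinitely often. Suppose an informed user nominates $x$ infinitely often. By property 2 and the lemma, her estimates of $x$ and $a^*$ tend to their values. The first estimate is at least the second infinitely often, so $x$ is optimal. Since $A$ is finite, her nominees are eventually all optimal. By property 2, she performs some optimal action infinitely often, so every adjacent user is informed.

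Some user prefers an optimal action, and she is informed by property 1. By connectedness, every user is informed. Thus each user's nominees are almost surely eventually optimal. Her probability of acting suboptimally at stage $n$ is at most the probability of a suboptimal nominee plus $1/n$, and so it tends to zero.⁴ QED

## Notes

1. The report is Mayo-Wilson, Zollman, and Danks (2010); a journal version appeared in 2013. I have not had access to the full text of either. My comparison is with the arguments printed in the 2011 article, which refers to the report for their details. I know of no simpler published proof.

2. For $e$, I follow the description in MZD's section 2. Their appendix spreads the experiments over nonleaders only. At stage 1 the probability of experimenting is one, so $k$ need not yet be known.

3. This is the standard "reward tape" representation of a bandit problem; see, for example, Banihashem et al. (2023, sec. 2.2). Part (a) is a run-by-run form of MZD's lemma 2.

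4. The idea of propagation through the network is MZD's, with antecedents in Bala and Goyal (1998). Their printed argument invokes their lemma 3, which assumes that the estimates of all actions become accurate, after establishing this only for an optimal action. Property 2 removes the need for that assumption.
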